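# Streaming from Partial Copies - Storage and QoE Trade-offs with Poisson Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much each peer must store for a group of peers to stream as well as a single server. A file of $T$ packets is spread over $n$ peers that hold $T/n+\sigma$ packets on average. They deliver at independent Poisson times with equal rates, which sum to $R$ times the play rate. We fix the interruption probability, allow packets to be finely divided, and relate the surplus $\sigma$ to the initial waiting time $D$.

For fixed $R>1$, let $\bar r$ be the single-server interruption exponent. For large $n\le T$, the least surplus over all codes is $\bar r^{-1}\log(n/D)+O(1)$, for $D$ ranging from any constant above the single-server requirement up to $n$. Uncoded storage needs $\Omega(\log^2 n)$ when $D\le\sqrt n$. For block-coded storage, with $n,T/n\to\infty$ and $D$ proportional to $n$, the limiting optimal curve is $e^{-\bar r\sigma}+e^{-\bar rD/n}=1$.

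For $R=1$, $n\ge T^{1/3}\log T$ and $1+\sqrt{T/n}\ll\sigma\ll\sqrt T$, the least waiting time over all codes is asymptotic to $T/(2\sigma)$.

## I. Introduction

Peer-to-peer video delivery is attractive partly because no peer has to hold a whole video. A receiver collects packets from many peers, each of which stores little and is reachable only now and then. The Quality of user Experience (QoE) depends on how long playback takes to start and on whether it freezes afterwards.

ParandehGheibi, Médard, Shakkottai and Ozdaglar [1] characterized the trade-off between these two metrics. They argue that when peers hold coded blocks, almost every delivered packet is useful. The peers then act as one Poisson source, of rate $R$ relative to the play rate. For a long file of $T$ packets and interruption probability $\epsilon$, the required wait is of order $\sqrt T$ if $R=1$. If $R>1$, it is about $\log(1/\epsilon)/\bar r$, where $\bar r=\bar r(R)$ is the positive root of

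$$r=R(1-e^{-r}).\tag{1}$$

This reduction to a single source uses storage that the model does not count. With $n$ peers, the average peer must hold at least $T/n$ packets. We call the amount $\sigma$ that it holds beyond this its *surplus*. We ask: *how much surplus do the guarantees of [1] require, and what is the shortest wait with less?*

For $R>1$ and large $n\le T$, we show that a constant wait above the requirement of [1] costs $\bar r^{-1}\log n+O(1)$ surplus packets per peer. Thus the exponent that governs interruptions also governs storage. Without coding the cost is $\Omega(\log^2n)$. For block-coded storage, long files and waits proportional to $n$, we find the limiting trade-off curve exactly.

For $R=1$ and $n\ge T^{1/3}\log T$, the square-root law of [1] holds if and only if $\sigma=\Omega(\sqrt T)$. In the range $1+\sqrt{T/n}\ll\sigma\ll\sqrt T$, the optimal wait is asymptotic to $T/(2\sigma)$. Our general converses allow nonlinear codes, coding across the whole file, unequal storage and unlimited instantaneous feedback.

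Earlier work covers the two ends of the storage range. Single-source models are analyzed in [1], [2]. Combes, Sidi and Elayoubi [3] study multipath streaming. Their static policies assign each packet to one link, so they use no surplus, and for our peers they give a wait of order $n\log(n/\epsilon)$ when $R>1$. Their lower bounds impose no storage constraint. Delay bounds for MDS-coded storage are given in [4] for downloads and in [5] for streaming. We know of no earlier converse over all storage codes for this streaming problem.

The closest mathematical relative is periodic broadcast to receivers of limited bandwidth [6], [7], where server bandwidth plays the role of our storage. Just-in-time delivery, and geometric growth governed by (1), appear there in deterministic form. We also borrow unequal protection from [8], diagonal interleaving from streaming codes [9], and the cut-set view of storage from [10].

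## II. System Overview

Suppose first that the file is split among the peers without redundancy. Every packet is then useful eventually, but playback must wait for the slowest peer. Meanwhile, the fast peers fill the buffer with data that cannot yet be played.

Redundancy lets fast peers stand in for slow ones. Each part of the file is encoded, and each peer stores a share. When that part is played, the undelivered shares *expire*. The surplus pays for the expired shares, while the initial wait pays for data delivered early.

When $R>1$, the peers build up a lead, so redundancy is needed only near the start of the file. When $R=1$, they build up no lead and can waste almost no transmissions. We then spread the redundancy evenly and use feedback.

## III. System Model and QoE Metrics

The file $M=(M_1,\dots,M_T)$ consists of independent uniform packets in $\mathbb F_q^\ell$. The designer chooses $q$ and $\ell$, and our converses hold for every choice. Entropy is measured in packets, and $M^k=(M_1,\dots,M_k)$. Peer $j$ stores a function $Z_j$ of the file, and $Z_F=(Z_j)_{j\in F}$. The surplus is at most $\sigma$ if

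$$\frac1n\sum_{j=1}^nH(Z_j)\le \frac Tn+\sigma .$$

In our constructions, every peer stores at most $T/n+\sigma$ packets.

Peer $j$ contacts the receiver according to a Poisson process $A_j(t)$ of rate $R/n$. These processes are independent, and $A=\sum_jA_j$. At the $i$th contact, peer $J_i$ delivers one packet $Y_i$. This packet may be any function of $Z_{J_i}$, the earlier packets $Y^{i-1}$, and the times and peers of the contacts so far. Entropies are always computed for a fixed realization of the contacts.

Playback starts at time $D$, so $M_k$ is due at $t_k=D+k-1$. Put $t_0=0$ and $\xi_{jk}=A_j(t_k)-A_j(t_{k-1})$. A realization is *uninterrupted* if each $M_k$ is a function of the packets received by $t_k$. Fix $\epsilon\in(0,1)$. Among schemes with interruption probability at most $\epsilon$, let $D^*(\sigma)$ be the infimal wait with surplus at most $\sigma$. Let $\sigma^*(D)$ be the infimal surplus with wait $D$.

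A scheme is *block-coded* if the file is divided into consecutive blocks of any sizes, each $Z_j$ is a tuple of functions of single blocks, and, as in [1], a whole block is due when its first packet is due. We write $\sigma_B^*(D)$ for the infimum over this class. Storage is *uncoded* if each $Z_j$ is a subset of the file's symbols. Transmissions are unrestricted in both classes.

Every scheme needs $A(t_k)\ge k$ for all $k$. With full copies at all peers this also suffices. We then recover the buffer process $D+A(t)-t$ of [1], with $T$ packets left to fetch. For $R>1$, its interruption probability is at most $e^{-\bar rD}$ and tends to this value as $T\to\infty$ [1].

Logarithms are natural, and $f\ll g$ means $f/g\to0$. Positive constants $c,C$ depend only on $R$ and $\epsilon$ and may change between lines. We write $z_\epsilon$ for the $1-\epsilon/2$ quantile of the standard normal law.

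## IV. Optimal Storage and QoE Trade-offs

We begin with three lemmas. The first is a cut-set bound, in which the entire contents of a growing set of peers are revealed to the receiver.

**Lemma 1.** *On an uninterrupted realization, for $0\le k_0<k_1\le T$ and any sets of peers $F_{k_0+1}\subseteq\dots\subseteq F_{k_1}$,*

$$\sum_{k=k_0+1}^{k_1}\Big(H(M_k\mid M^{k-1},Z_{F_k})-\sum_{j\notin F_k}\xi_{jk}\Big)\le A(t_{k_0})-k_0 .\tag{2}$$

*For $k_0=0$, this also holds with each $M_k$ replaced by any part of the file that is decodable by $t_k$.*

*Proof.* Let $\mathcal Y_k$ be the packets received by $t_k$. Put $F_{k_0}=\emptyset$ and $\Phi_k=H(\mathcal Y_k\mid M^k,Z_{F_k})$. Then $\Phi_{k_0}=H(\mathcal Y_{k_0})-k_0\le A(t_{k_0})-k_0$.

A packet from a peer in $F_k$ is determined by $Z_{F_k}$ and the earlier packets. Since $\mathcal Y_k$ determines $M_k$,

$$\Phi_k+H(M_k\mid M^{k-1},Z_{F_k})=H(\mathcal Y_k\mid M^{k-1},Z_{F_k})\le\Phi_{k-1}+\sum_{j\notin F_k}\xi_{jk}.$$

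Sum over $k$ and use $\Phi_{k_1}\ge0$. For $k_0=0$, only decodability was used. ∎

**Lemma 2.** *Let $f$ be a function of finitely many independent Poisson variables with total mean $\Lambda$. Suppose that changing one variable by one changes $f$ by at most $L$, and that $\Pr\{f\le0\}\ge1-\epsilon$. Then $\mathbf Ef\le L\sqrt{\Lambda/(1-\epsilon)}$.*

*Proof.* The Efron–Stein inequality [11] gives $\operatorname{Var}f\le L^2\Lambda$. If $\mathbf Ef>0$, Chebyshev's inequality gives $1-\epsilon\le\operatorname{Var}f/(\mathbf Ef)^2$. ∎

Next, consider one peer that stores a share of size $a_k\ge0$ of packet $k$. At each contact it sends one packet's worth of its earliest symbols that are neither sent nor expired. It sends dummy symbols if it runs out. Its lead $V_k$ after deadline $t_k$, and the delivered amount $y_k$ of share $k$, satisfy

$$V_0=0,\qquad V_k=(V_{k-1}+\xi_{1k}-a_k)^+,\qquad y_k=\min\{V_{k-1}+\xi_{1k},\,a_k\}.$$

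The mean delivered and expired amounts are $m_k=\sum_{i\le k}\mathbf Ey_i$ and $w_k=\sum_{i\le k}a_i-m_k$. Unrolling the recursion gives

$$m_k=\mathbf E\min_{0\le i\le k}\Big(A_1(t_i)+\sum_{i<l\le k}a_l\Big).\tag{3}$$

The next lemma adapts the exponential martingale of [1] to this reflected process.

**Lemma 3.** *Let $R>1$, $D>0$, $K\ge1$ and $u_k=\mathbf Ee^{-\bar rV_k}$.*

*(a) If $nm_k\ge k-\Delta$ for $0\le k\le K$, then*

$$1-\mathbf E\,e^{-\bar r(A_1(t_K)-t_K/n-w_K)^+}\le\big(1-e^{-\bar r(D+\Delta)/n}\big)e^{\bar rw_K}.$$

*(b) With $\beta_k=\bar ru_k/(n(1-u_k))$,*

$$\bar rw_K\le\log\frac1{1-e^{-\bar rD/n}}+\sum_{k\le K}\beta_k\Big(n\mathbf Ey_k-1+\frac{\bar r}{2n}+\frac{\beta_k}2\Big).$$

*Proof.* We remove each share continuously. In step $k$, let $U=V_{k-1}+\xi_{1k}$. For $0\le z\le a_k$, put

$$u=\mathbf Ee^{-\bar r(U-z)^+},\qquad m=m_{k-1}+\mathbf E\min\{U,z\},\qquad w=w_{k-1}+\mathbf E(z-U)^+ .$$

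These functions are Lipschitz in $z$. Almost everywhere, $w'=\Pr\{U\le z\}=1-m'$ and

$$u'=\bar r(u-w')=\bar rum'-\bar r(1-u)w'.\tag{4}$$

By (1), step 1 starts with $u=e^{-\bar rD/n}$, and step $k+1$ starts with $u=u_ke^{-\bar r/n}$.

*Part (a):* In step $k$, put $\delta=m+(D+\Delta-t_k)/n$ and $v=ue^{-\bar r\delta}$. By hypothesis, $\delta\ge0$. The function $v$ starts at $e^{-\bar r(D+\Delta)/n}$ and does not change between steps. By (4),

$$v'=-\bar r(e^{-\bar r\delta}-v)w'\ge-\bar r(1-v)w' .$$

Hence $(1-v)e^{-\bar rw}$ is nonincreasing. At the end of step $K$, we have $v=\mathbf Ee^{-\bar r(V_K+\delta)}$. The claim follows because $V_K+\delta$ is nonnegative and at least $A_1(t_K)-t_K/n-w_K$.

*Part (b):* Within step $k$, we have $u\le u_k$. So (4) gives $(\log(1-u))'\ge\bar rw'-n\beta_km'$. Between steps $k$ and $k+1$, $\log(1-u)$ increases by

$$\log\Big(1+\frac{u_k}{1-u_k}(1-e^{-\bar r/n})\Big)\ge\beta_k\Big(1-\frac{\bar r}{2n}\Big)-\frac{\beta_k^2}2 .$$

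Sum over $k\le K$ and use $\log(1-u)\le0$. ∎

We now give the two constructions.

**Theorem 1.** [Achievability]

*(a) Let $R>1$ and $\tau=\min\{D,n\}\ge C$. For every $T$, there is a block-coded scheme with interruption probability at most $C/\tau$ and*

$$\sigma\le\frac1{\bar r}\log\frac1{1-e^{-\bar rD/n}}+C\tau^{-1/6}.\tag{5}$$

*(b) Let $R=1$, $T\to\infty$ and $1+(T\log T)/n^2\ll\sigma\ll T/\log T$. Then*

$$D^*(\sigma)\le(1+o(1))\Big(\frac T{2\sigma}+z_\epsilon\sqrt T\Big).$$

*Proof. Part (a):* Encode each packet with a Reed–Solomon code of dimension $\ell$. Give every peer $a_k\ell$ coded symbols of packet $k$, with no symbol given twice. Each peer transmits as described before Lemma 3. Packet $k$ is on time if the $n$ delivered amounts, which are independent copies of $y_k$, sum to at least one. We first choose real shares and round them at the end.

Let $K=\lceil n^{7/6}\rceil$, $\tau_k=\min\{t_k,n\}$ and $\eta_k=\tau_k^{-1/3}$. For $k\le K$, choose $a_k$ successively so that

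$$n\mathbf Ey_k=1+\eta_k.$$

For $k>K$, put $a_k=1/n$. The choice is possible because $m_k$ increases continuously to $Rt_k/n$ as $a_k\to\infty$, while $\sum_{i\le k}(1+\eta_i)\le(R+1)t_k/2$ for large $\tau$.

For $k\le K$, it follows that $\mathbf EV_k\ge(R-1)t_k/(2n)$. Also $V_k\le A_1(t_k)$. The bound $1-e^{-x}\ge x/(1+x)$ and the Cauchy–Schwarz inequality give

$$\Pr\{V_k>0\}\ge1-u_k\ge\frac{\bar r(\mathbf EV_k)^2}{\mathbf EV_k+\bar r\,\mathbf EV_k^2}\ge\frac{c\tau_k}n .$$

Thus $\beta_k\le C/\tau_k$. Since $\mathbf Ey_k\ge a_k\Pr\{V_k>0\}$, also $a_k\le C/\tau_k$. By Lemma 3(b), the surplus is at most

$$\sum_{k\le K}\Big(a_k-\frac1n\Big)=w_K+\sum_{k\le K}\frac{\eta_k}n\le\frac1{\bar r}\log\frac1{1-e^{-\bar rD/n}}+C\sum_{k\le K}\tau_k^{-4/3}.$$

The last sum is at most $CD^{-1/3}+Kn^{-4/3}$, which proves (5).

It remains to bound the interruption probability. A sum of independent variables in $[0,a]$ with total mean $\mu$ falls below $\mu-x$ with probability at most $e^{-x^2/(2a\mu)}$. So for $k\le K$, the delivered amount is below $1+\eta_k/2$ with probability at most $\exp(-c\tau_k^{1/3})\le C\tau_k^{-3}$. These bounds sum to at most $C/\tau$.

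For $k>K$, peer $j$ delivers its whole share if $A_j(t_k)\ge\sum_{i\le k}a_i$. This sum is at most $k/n+C\log n\le(R+1)k/(2n)$, so the condition fails with probability at most $e^{-ck/n}$. Summing over $j$ and $k>K$ gives at most $Cn^2\exp(-cn^{1/6})\le C/\tau$.

Finally, take $\ell=2n^2$ and $q$ large, and round each $a_k$ down to a multiple of $1/\ell$. This can only increase the leads. Each total delivered amount therefore falls by at most $n/\ell\le\eta_k/2$ for $k\le K$. The later shares are unchanged.

*Part (b):* Put $\sigma'=\sigma-\frac12$, and define

$$\frac1{b_0}=\frac1n+\frac{\sigma'}T,\qquad b=\lceil b_0\rceil,\qquad\rho=1-\frac bn .$$

The hypotheses give

$$\frac1{b_0}+\frac1{n-b_0}=\frac2n+\frac{\sigma'}T+\frac T{n^2\sigma'}\le2\Big(\frac{\sigma'}T+\frac T{n^2\sigma'}\Big)\ll\frac1{\log T}.$$

Hence $\rho b\gg\log T$ and $b/(2\rho)\sim T/(2\sigma)\ll T$.

Take $\ell=b$ and $q\ge n$. Cut the file's symbols into consecutive *cells*, where cell $x$ has $\min\{x,b\}$ symbols, and continue with zeros after the file ends. Packet $k$ lies within the first $k+\lfloor b/2\rfloor$ cells. View each cell as the coefficients of a polynomial. Each peer stores the values of the first $T+\lfloor b/2\rfloor$ polynomials at its own field element. This takes at most $T/b+\frac12\le T/n+\sigma$ packets.

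A peer supplies *strip* $x$ by sending its symbols for cells $x,\dots,x+b-1$. Let $X$ be the least strip not yet fetched. Let $P_j$ be the last strip supplied by peer $j$, or $-\infty$ if there is none. At a contact with $j$, the receiver requests strip

$$\max\{X,\,P_j+b\}.\tag{6}$$

Strips at distance less than $b$ come from different peers. So once strips $1,\dots,x$ are fetched, cells $1,\dots,x$ are recovered by interpolation.

Apply Lemma 4 of the Appendix with $\eta=(\log T/(\rho b))^{1/2}$ and $h=12\log T/(\eta\rho)$, and take a union bound over $x\le T+b$. With probability $1-o(1)$, every packet $k$ is decodable after $k+B$ contacts, for a deterministic integer $B$ with

$$B\le\frac b2+(1+\eta)\frac{b^2}{2n\rho}+\frac{24\log T}{\eta\rho^2}+2=(1+o(1))\frac b{2\rho}.$$

Take $D=B+1+z\sqrt T$ with $z>z_\epsilon$. On the event above, playback is uninterrupted if $A(t)-t\ge-z\sqrt T$ for all $t\le t_T$. Since $t_T\sim T$, Donsker's theorem and the reflection principle show that this fails with limiting probability below $\epsilon$. Let $z\downarrow z_\epsilon$. ∎

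The scheme of part (a) needs no coordination, since a peer uses only the clock and its own past contacts. In part (b), rule (6) prevents duplicates and lets fast peers run ahead. We next show how little can be gained over these schemes.

**Theorem 2.** [Converse]

*(a) If $R>1$, $T\ge n$ and $D\ge1$, then*

$$\sigma^*(D)\ge\frac1{\bar r}\log\frac nD-C.$$

*(b) If $R>1$, $n\to\infty$, $T/n\to\infty$ and $D/n\to d\in(0,\infty)$, then*

$$\liminf\sigma_B^*(D)\ge\frac1{\bar r}\log\frac1{1-e^{-\bar rd}}.$$

*(c) If $R>1$, $T\ge n\ge C$ and $D\le\sqrt n$, then uncoded storage requires $\sigma\ge c\log^2n$.*

*(d) If $R=1$, $T\to\infty$ and $1+\sqrt{T/n}\ll\sigma\le T$, then*

$$D^*(\sigma)\ge(1-o(1))\frac T{2\sigma}-C\sqrt T .$$

*Proof.* In each part, fix a scheme with interruption probability at most $\epsilon$.

*Part (a):* We track how much of the average peer's content the receiver already knows:

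$$S_i=\frac1n\sum_jI(Z_j;Y^i).$$

This sequence is nondecreasing, with $S_0=0$. Some realization is uninterrupted, so the stored contents determine $M$. Hence

$$T-i\le H(M\mid Y^i)\le\sum_jH(Z_j\mid Y^i)\le T+n\sigma-nS_i .$$

In particular,

$$S_n\le\sigma+1.\tag{7}$$

For $1\le N\le n$, let $k(N)=\max\{0,\lfloor N/R-D-C_0N^{3/4}\rfloor\}$, which is at most $T$. For $0\le i<N$, put

$$G_{N,i}=\min\{1,\,I(M^{k(N)};Z_{J_{i+1}}\mid Y^i)\}.$$

The peer $J_{i+1}$ is uniform and independent of the first $i$ contacts. Given those contacts, the mean of $G_{N,i}$ is therefore at most

$$\bar G_{N,i}=\min\Big\{1,\ \frac1n\sum_jI(M^{k(N)};Z_j\mid Y^i)\Big\}.$$

By Azuma's inequality, $\sum_{i<N}(G_{N,i}-\bar G_{N,i})\le C_0N^{3/4}$ except with probability $\exp(-C_0^2\sqrt N/2)$. By the law of the iterated logarithm, with probability tending to one as $C_0\to\infty$, the $N$th contact occurs after time $N/R-C_0N^{3/4}$ for every $N$. Choose $C_0=C_0(R,\epsilon)$ so that the total exceptional probability is below $1-\epsilon$. Then some uninterrupted realization has both properties for all $N\le n$. Fix it.

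On this realization, $Y^N$ determines $M^{k(N)}$. The chain rule gives

$$k(N)=\sum_{i<N}I(M^{k(N)};Y_{i+1}\mid Y^i)\le\sum_{i<N}G_{N,i}.$$

Moreover, $I(M^{k(N)};Z_j\mid Y^i)\le I(Z_j;Y^N)-I(Z_j;Y^i)$, so $\bar G_{N,i}\le\min\{1,S_N-S_i\}$. Therefore

$$N\le R\sum_{i<N}\min\{1,S_N-S_i\}+RD+CN^{3/4}.\tag{8}$$

Let $\nu(s)=\#\{0\le i\le n:S_i\le s\}$, so that $\int_{s-1}^s\nu=\sum_{i\le n}\min\{1,(s-S_i)^+\}$. For $s\ge0$, apply (8) with $N=\nu(s)-1$, noting that it is trivial for $N=0$. This gives

$$\nu(s)\le R\int_{s-1}^s\nu(x)\,dx+RD+C\nu(s)^{3/4}.\tag{9}$$

Lemma 5 yields $\nu(s)\le CDe^{\bar rs}$. By (7), $\nu(\sigma+1)=n+1$, and the claim follows.

*Part (b):* If a block starts at packet $k$, let $M_k'$ be that block, and let $a_{jk}$ be the entropy of what peer $j$ stores about it. Otherwise, let $M'_k$ be empty and $a_{jk}=0$. The blocks are independent, so $\sum_ka_{jk}=H(Z_j)$ and

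$$H(M'_k\mid M'_1,\dots,M'_{k-1},Z_F)\ge H(M_k')-\sum_{j\in F}a_{jk}.$$

Apply Lemma 1 to the $M'_k$, and optimize the step at which each peer joins the revealed set. On uninterrupted realizations, for every $k\le T$,

$$k\le\sum_j\min_{0\le i\le k}\Big(A_j(t_i)+\sum_{i<l\le k}a_{jl}\Big).\tag{10}$$

Fix a positive integer $\kappa$, and put $K=\kappa n$ and $\Delta=\sqrt{Rt_K/(1-\epsilon)}=o(n)$. Let $m_k,w_k$ refer to the averaged shares $a_l=\frac1n\sum_ja_{jl}$. For every $j$, the mean of the $j$th term of (10) is the same concave function of that peer's shares. Lemma 2, Jensen's inequality and (3) therefore give $nm_k\ge k-\Delta$ for $k\le K$.

Now use (10) with $k=T$, restricting the minima to $i\le K$. The right side then depends only on contacts up to $t_K$, and the same argument gives

$$T-\Delta\le nm_K+n\sum_{K<l\le T}a_l\le T+n\sigma-nw_K .$$

Thus $w_K\le\sigma+o(1)$.

Take a subsequence along which $\sigma$ has a finite limit $\sigma_\infty$; if there is none, we are done. In Lemma 3(a), let $n\to\infty$ and then $\kappa\to\infty$. Since $R>1$, the left side tends to one. Hence $1\le(1-e^{-\bar rd})e^{\bar r\sigma_\infty}$.

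*Part (c):* Let $k\in[\sqrt n,n/2]$ be a power of two. Packets $k+1,\dots,2k$ are all due by time $3k$. Let $\gamma_j$ be the amount of these packets stored by peer $j$, and let $\gamma$ be the average. Suppose that $\gamma\le(\log k)/(30R)$.

Call peer $j$ *heavy* if $\gamma_j>k^{1/4}$, and *light* otherwise. Let $N_h$ count the contacts with heavy peers by time $3k$. Then $\mathbf EN_h\le3R\gamma k^{3/4}$. Let $U$ be the amount of these packets stored at no light peer contacted by time $3k$.

A symbol with $x$ copies is at no contacted peer with probability $e^{-3Rkx/n}$. The average of $x$ over the symbols is $n\gamma/k$. Jensen's inequality gives $\mathbf EU\ge ke^{-3R\gamma}\ge k^{9/10}$.

Given the contents of the contacted light peers, the received packets have entropy at most $N_h$. So $U\le N_h$ on uninterrupted realizations. One contact changes $U-N_h$ by at most $k^{1/4}$. Lemma 2 gives

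$$k^{9/10}-3R\gamma k^{3/4}\le Ck^{3/4},$$

which is false for large $n$. Hence $\gamma>(\log k)/(30R)$.

There are at least $c\log n$ such values of $k$, so the first $n$ packets occupy at least $c\log^2n$ per peer. The others occupy at least $T/n-1$.

*Part (d):* We may assume $D\le T$. Put $\mu=1/n+\sigma/T$, so that $\frac1n\sum_jH(Z_j)\le\mu T$. The plan is to reveal a peer whenever its contacts outnumber this average storage rate.

Let $\tilde\xi_{jk}$, $k\in\mathbb Z$, be independent Poisson variables of mean $1/n$, with $\tilde\xi_{jk}=\xi_{jk}$ for $2\le k\le T$. Partition $\mathbb Z$ into windows of length $L$, with an independent uniform offset. For each window and peer, select the shortest suffix of the window, possibly empty, that maximizes $\sum_k(\tilde\xi_{jk}-\mu)$. Let $g_L$ be the mean of this maximum. Let $F_k$ be the set of peers whose suffix contains $k$.

The sets $F_k$ increase within each window. Together with $\tilde\xi$, they form a stationary sequence that is symmetric in the peers, and

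$$\mathbf E\sum_{j\in F_1}(\tilde\xi_{j1}-\mu)=\frac{ng_L}L.\tag{11}$$

All $F_k$ have the same law, and $H(M_k\mid M^{k-1},Z_F)$ is a deterministic function of $F$. So the chain rule applies after averaging:

$$\mathbf E\sum_{k=1}^TH(M_k\mid M^{k-1},Z_{F_k})=\mathbf E\,H(M\mid Z_{F_1})\ge T-\mu T\,\mathbf E|F_1| .\tag{12}$$

Bounding the first interval's contacts by $A(D)$, we also have

$$\mathbf E\sum_{k=1}^T\sum_{j\notin F_k}\xi_{jk}\le D+T-T\,\mathbf E\sum_{j\in F_1}\tilde\xi_{j1}.\tag{13}$$

Fix the offset and intersect the windows with $\{1,\dots,T\}$. Sum the left side of (2) minus its right side over these windows. Let $f$ be the maximum of this sum over all sequences of sets that increase within windows. Then $f$ is a function of the $\xi_{jk}$, and $f\le0$ on uninterrupted realizations.

At most $T/L+1$ windows have $k_0>0$, and each has $\mathbf E[A(t_{k_0})-k_0]\le D$. One contact changes $f$ by at most $T/L+2$. Lemma 2 gives $\mathbf Ef\le(T/L+2)C\sqrt T$.

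On the other hand, inserting our sets $F_k$ and averaging over the offset, (11)–(13) give $\mathbf Ef\ge Tng_L/L-(T/L+2)D$. Therefore

$$ng_L\le(1+2L/T)(D+C\sqrt T).$$

Put $\zeta=1/\sigma+T/(n\sigma^2)$, which tends to zero, and take $L=\lceil T\sqrt\zeta\rceil$. Lemma 6 gives $ng_L\ge(1-\sqrt\zeta)T/(2\sigma)-\frac12$, which completes the proof. ∎

The two theorems match in the following regimes.

**Corollary 1.**

*(a) Fix $R>1$ and $D_0>\log(1/\epsilon)/\bar r$. For sufficiently large $n$, all $T\ge n$ and all $D\in[D_0,n]$,*

$$\sigma^*(D)=\frac1{\bar r}\log\frac nD+O(1),$$

*with a constant depending only on $R,\epsilon,D_0$.*

*(b) If $R>1$, $n\to\infty$, $T/n\to\infty$ and $D/n\to d\in(0,\infty)$, then $\sigma_B^*(D)$ converges to the solution $\sigma$ of*

$$e^{-\bar r\sigma}+e^{-\bar rd}=1.\tag{14}$$

*(c) Let $R=1$, $T\to\infty$ and $n\ge T^{1/3}\log T$. Then*

$$D^*(\sigma)\sim\begin{cases}T/(2\sigma),&1+\sqrt{T/n}\ll\sigma\ll\sqrt T,\\ z_\epsilon\sqrt T,&\sigma\gg\sqrt T.\end{cases}$$

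*Moreover, $D^*(\sigma)=O(\sqrt T)$ if and only if $\sigma=\Omega(\sqrt T)$.*

*Proof. Part (a):* The lower bound follows from Theorem 2(a) and monotonicity in $D$. When $D$ exceeds a large constant, the upper bound follows from Theorem 1(a) and $1-e^{-\bar rD/n}\ge(1-e^{-\bar r})D/n$.

For smaller $D$, store the first $k_0$ packets at every peer. Fetch them in order until time $t^*=k_0(1+1/R)/2$. Then apply Theorem 1(a) to the rest of the file, with wait $D+k_0-t^*$. The interruption probability is at most

$$e^{-\bar rD_0}+\Pr\{A(t^*)<k_0\}+C/\min\{k_0,n\}.$$

This is below $\epsilon$ for a large constant $k_0$ and large $n$. The surplus is at most $\bar r^{-1}\log n+k_0+C$.

*Part (b):* Combine Theorems 1(a) and 2(b).

*Part (c):* The hypothesis on $n$ implies $(T\log T)/n^2\le\sqrt{T/n}\ll\sqrt T$. The necessary condition $A(t_k)\ge k$ and Donsker's theorem give $D^*\ge(z_\epsilon-o(1))\sqrt T$. All claims now follow from Theorems 1(b) and 2(d) and monotonicity in $\sigma$. ∎

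## V. Numerical Results

The table evaluates the limiting curve (14) at $R=1.2$, the rate used in [1], for which $\bar r\approx0.376$. The entries are values of the formula and do not come from simulation.

| Wait per peer, $D/n$ | 10 | 5 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Surplus per peer, in packets | 0.06 | 0.44 | 3.08 | 8.76 | 14.84 |

The curve does not depend on $\epsilon$, and the surplus does not grow with the file. For short waits, each tenfold reduction costs about $\log(10)/\bar r\approx6.1$ more packets per peer. At $R=1$, in the first regime of Corollary 1(c), the same reduction costs ten times the surplus.

## VI. Conclusions

We determined the storage cost of treating many equal-rate peers as one server. With spare bandwidth and $T\ge n$, a constant wait costs $\bar r^{-1}\log n+O(1)$ surplus packets per peer, and uncoded storage costs at least a logarithmic factor more. With matched rates and enough peers, the square-root law costs order $\sqrt T$ packets per peer.

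Some questions remain. The exact curve (14) is proved for block-coded storage. Coding across blocks can save at most a constant number of packets per peer, and we do not know whether it saves anything. For $R=1$, our construction requires $\sigma\gg(T\log T)/n^2$, while the converse does not. Both constructions divide packets into many symbols, and we have not treated unequal peer rates or $R<1$.

## Appendix

**Lemma 4.** *Under rule (6), let $2\le b<n$, $\rho=1-b/n$, $0<\eta\le1$ and $h>0$. There is an integer $B_0\le(1+\eta)b^2/(2n\rho)+1$ with the following property. For each $x\ge1$, strips $1,\dots,x$ are fetched within $x+B_0+\lceil2h/\rho\rceil$ contacts, except with probability at most $(x+B_0+1)e^{-\eta\rho h}+e^{-h/4}$.*

*Proof. Step 1: the request rule.* Since $X$ never decreases, any fetched strip $x>X$ came from the peer that supplied strip $x-b$. By induction, no strip is requested twice: if $P_j+b>X$ had been fetched, it would have come from $j$, contradicting the definition of $P_j$.

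Suppose that $X\le x$ and that peer $j$ would be asked for a strip beyond $x$. Then $P_j>x-b$. Stepping down from $P_j$ in multiples of $b$ shows that $j$ supplied a strip in $(x-b,x]$.

For $x\ge1$, let $\chi_i(x)$ count the strips beyond $x$ fetched in the first $i$ contacts. For $x\le0$, put $\chi_i(x)=i-x$. The number of missing strips up to $x$ is $\chi_i(x)+x-i$. While this is positive, the next contact fetches a strip beyond $x$ with conditional probability at most

$$\frac{\chi_i(x-b)-\chi_i(x)}n\le\frac bn.\tag{15}$$

*Step 2: a deterministic profile.* Put $\alpha=\eta\rho$ and $n'=n\alpha/(e^\alpha-1)\ge n(1-\alpha/2)$. Then $n'-b\ge n\rho(1-\eta/2)>0$, so

$$B_0=\Big\lceil\frac{b(b-1)}{2(n'-b)}\Big\rceil$$

satisfies the stated bound. Define $\phi$ on the integers by

$$\phi(z)=-z\quad(z\le-B_0),\qquad\phi(z)=\frac1{n'-1}\sum_{l=1}^{b-1}\phi(z-l)\quad(z>-B_0).$$

For $z>-B_0$, we have $-(n'-b)z<b(b-1)/2$. Induction therefore gives $\phi(z)\ge\max\{-z,0\}$.

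The function $(n'-1)\phi(z)-\sum_{l=1}^{b-1}\phi(z-l)$ equals $-(n'-b)z-b(b-1)/2\ge0$ for $z\le-B_0$ and vanishes afterwards. It is thus nonincreasing, which means

$$(n'-1)\big(\phi(z-1)-\phi(z)\big)\ge\phi(z-b)-\phi(z-1).$$

By induction, $\phi$ is nonincreasing. With $\Gamma(z)=\phi(z-b)-\phi(z)\ge0$, the last inequality becomes

$$\phi(z-1)-\phi(z)\ge\Gamma(z)/n'.\tag{16}$$

*Step 3: comparison.* Let $W_i(x)=\exp\{\alpha(\chi_i(x)-\phi(x-i))\}$, so that $W_0(x)\le1$. If no strip up to $x$ is missing after $i$ contacts, then $W_{i+1}(x)\le1$. Otherwise, write $\Gamma=\Gamma(x-i)$ and note that

$$\alpha\big(\chi_i(x-b)-\chi_i(x)\big)=\alpha\Gamma+\log\frac{W_i(x-b)}{W_i(x)}\le\alpha\Gamma-1+\frac{W_i(x-b)}{W_i(x)}.$$

By (15) and (16), the conditional mean of $W_{i+1}(x)$ is then at most

$$e^{-\alpha\Gamma/n'}\Big[\Big(1+\frac{\alpha\Gamma-1}{n'}\Big)W_i(x)+\frac1{n'}W_i(x-b)\Big].$$

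The two coefficients are deterministic, nonnegative, and sum to at most one. Combining the two cases gives $\sup_x\mathbf EW_i(x)\le i+1$.

At $i=x+B_0$, the number of missing strips is $\chi_i(x)-\phi(-B_0)$. By Markov's inequality, it is less than $h$ except with probability $(i+1)e^{-\alpha h}$.

By (15), each later contact fetches a missing strip with conditional probability at least $\rho$, until none remains. A binomial variable with mean at least $2h$ is below $h$ with probability at most $e^{-h/4}$. This proves the lemma. ∎

**Lemma 5.** *Let $R>1$ and $D\ge1$. Let $\nu\ge0$ be bounded and measurable, vanish for $s<0$, and satisfy (9) for $s\ge0$. Then $\nu(s)\le C'De^{\bar rs}$, where $C'$ depends only on $R$ and the constant in (9).*

*Proof.* Suppose first that, for some $R'>1$ and $0\le\lambda<r'=\bar r(R')$,

$$\nu(s)\le R'\int_{s-1}^s\nu(x)\,dx+Ke^{\lambda s}\qquad(s\ge0).$$

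By (1), $\pi(x)=R'e^{-r'x}$ is a probability density on $[0,1]$. The function $f(s)=e^{-r's}\nu(s)$ satisfies $f\le f*\pi+g$, where $g(s)=Ke^{-(r'-\lambda)s}\mathbf 1\{s\ge0\}$. Iterating bounds $f$ by the convolution of $g$ with the renewal measure of $\pi$. That measure has uniformly bounded mass on unit intervals [12]. Hence $\nu(s)\le C(R',\lambda)Ke^{r's}$.

We use this fact twice. Choose $\delta>0$ so that $R'=R/(1-\delta)$ satisfies $\frac34\bar r(R')<\bar r(R)$. Bounding $C\nu^{3/4}$ in (9) by $\delta\nu$ plus a constant, the fact with $\lambda=0$ gives $\nu(s)\le CDe^{\bar r(R')s}$. Substitute this into the last term of (9), and apply the fact with rate $R$ and $\lambda=\frac34\bar r(R')$. ∎

**Lemma 6.** *Let $0<\kappa\le1$ and $\mu=1/n+\kappa$. Let $\xi_1,\xi_2,\dots$ be independent Poisson variables of mean $1/n$, and put $g_L=\mathbf E\max_{0\le i\le L}\sum_{k\le i}(\xi_k-\mu)$. Then*

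$$ng_L\ge\frac1{2\kappa}\Big(1-\frac1{L\kappa}-\frac1{Ln\kappa^2}\Big)-\frac12 .$$

*Proof.* Let $G_0=0$ and $G_{i+1}=(G_i+\xi_{i+1}-\mu)^+$. By time reversal, $G_i$ has the law of the maximum defining $g_i$.

The correction $U=G_{i+1}-(G_i+\xi_{i+1}-\mu)$ lies in $[0,\mu]$ and satisfies $UG_{i+1}=0$. Hence

$$\mathbf EG_{i+1}^2+\mathbf EU^2=\mathbf EG_i^2-2\kappa g_i+\frac1n+\kappa^2,\qquad\mathbf EU^2\le\mu(g_{i+1}-g_i+\kappa).$$

Summing over $i<L$ and using $g_i\le g_L$ gives

$$2\kappa Lg_L\ge\frac{L(1-\kappa)}n-\mu g_L-\mathbf EG_L^2 .$$

The variable $G_L$ is stochastically dominated by $G=\sup_{t\ge0}(N(t)-\mu t)$, where $N$ is a Poisson process of rate $1/n$. By the Pollaczek–Khinchine formula [12], $G$ is a sum of independent uniform variables on $[0,1]$, whose number is geometric on $\{0,1,\dots\}$ with mean $1/(n\kappa)$. Thus

$$n(\mu\,\mathbf EG+\mathbf EG^2)=\frac12+\frac1{2n\kappa}+\frac1{3\kappa}+\frac1{2n\kappa^2}\le\frac1\kappa+\frac1{n\kappa^2},$$

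and the claim follows. ∎
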